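# Escrow-Prod: Baseline Safety with an Additive Price for Delay in Adversarial Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider adversarial bandits with total feedback delay $D$ and a trusted baseline distribution whose smallest entry is $\delta$. Hu, Cai and Vlatakis-Gkaragkounis (2026) obtain regret $\widetilde O(\sqrt{(T+D)/\delta})$ with expected regret $O(\log D)$ to the baseline, and present this rate as optimal. We show that the delay term need not depend on $\delta$.

For any $\varepsilon\in(0,1]$, our algorithm Escrow-Prod has expected regret at most $\varepsilon$ to the baseline and regret
$$O\Big(\sqrt{(T/\delta+D)\log(eT/\varepsilon)}\Big)$$
to the best arm, in expectation and with high probability. It knows neither $T$ nor the delays, and it tolerates adaptive adversaries and feedback that never arrives.

The algorithm can also keep its baseline regret below $\varepsilon$ at all rounds simultaneously, with probability $1-\beta$. For small $\beta$, this replaces $T/\delta$ by $(T/\delta)\log(1/\beta)$ and leaves the delay term unchanged. For long horizons we prove lower bounds that match both rates up to universal constants.

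## 1 Introduction

A bandit algorithm often replaces a policy that already works. It should find a better arm if there is one, and lose almost nothing relative to the old policy otherwise. Late feedback makes this harder, because the learner must commit to new experiments before it knows what earlier ones cost.

Each requirement has been studied separately. Without a baseline, $A$ arms and total delay $D$ allow regret $O(\sqrt{AT}+\sqrt{D\log A})$ [20], so the costs of partial feedback and of delay add. Without delay, constant regret to a baseline $x^c$ with entries at least $\delta$ is compatible with $\sqrt T$-type regret, and $\Omega(\sqrt{T/\delta})$ is unavoidable [13].

For both requirements together, the best result we know is Prudent-Banker [7, Theorem 4.1]. Its bound contains $\sqrt{D/\delta}$, so the two costs multiply. This prompts our question:

> ***Does protecting a baseline force the costs of exploration and delay to multiply?*** $\quad(\star)$

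We answer no, by meeting two goals at once.

> **Goal 1: Additive robustness.** Regret of order $\sqrt{T/\delta}+\sqrt D$, with the right logarithmic factor and no knowledge of $T$ or $D$.
>
> **Goal 2: Delay-independent safety.** Regret at most a prescribed $\varepsilon$ to the baseline, in expectation or, with high probability, along the whole trajectory.

### 1.1 Why the Costs Seem to Multiply: Three Roadblocks

**A) Pending estimates can be large.** An importance-weighted estimate can have size $1/\delta$, and a safety test that allows for the worst value of each missing estimate inherits this factor. We use estimates that are large only in the favorable direction. One unit of collateral then covers one unit of exposure. Delay enters the analysis through the means of the estimates, which are $O(1)$.

**B) Restarts spend the safety budget.** Doubling a guess of $D$ costs a fresh budget each time, which is the source of the $\log D$ in [7]. We run a grid of learning rates side by side, each with its own account. An account pays for a bet when placing it and collects when the feedback arrives. A rate that is too large for the delays can lose only its own deposit.

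**C) A lower bound appears to rule this out.** The formal lower bound in [7, Appendix E] has leading term of order $\sqrt{\sum_m c_m^2/(\delta\max_m c_m)}$, where the $c_m$ are lengths of disjoint blocks of rounds. This never exceeds $\sqrt{T/\delta}$. The expression $\sqrt{D/\delta}$ is derived there for unit delays, where $D=T$. Our result is consistent with those formal statements and disproves the claimed optimality for $D\gg T$ and small $\delta$.

### 1.2 Our Contributions

Write $L=\log(eT/\varepsilon)$.

**Theorem 1.1 (Informal main result).** *Against adaptive adversaries and for long horizons, the optimal regret under a baseline budget $\varepsilon$ is*
$$\Theta\Big(\min\Big\{T,\sqrt{(KT/\delta+D)L}\Big\}\Big).$$
*Here $K=1$ for safety in expectation. For safety at all rounds with failure probability $\beta\le L^{-4}$, $K=\log(1/\beta)$.*

| Algorithm | Regret to the baseline | Regret to the best arm |
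|---|---|---|
| Müller et al. [13], no delay | $1$ in expectation | $\widetilde O(\sqrt T/\delta)$ |
| Duet [8], no delay | $O(\log T)$ in expectation | $\widetilde O(\sqrt{T/\delta})$ |
| Prudent-Banker [7] | $O(1+\log D)$ in expectation | $\widetilde O(\sqrt{T/\delta}+\sqrt{D/\delta})$ |
| **Escrow-Prod** | $\varepsilon$ in expectation | $O(\sqrt{LT/\delta}+\sqrt{LD})$ |
| **Escrow-Prod** | $\varepsilon$ at all rounds, with probability $1-\beta$ | $O(\sqrt{LT\log(3L/\beta)/\delta}+\sqrt{LD})$ |

For example, take a uniform baseline on $\sqrt T$ arms and let every delay be $\sqrt T$. The bound of [7] is linear in $T$, while ours is $O(T^{3/4}\sqrt{\log T})$ for $\varepsilon=1$. Appendix A credits the earlier ideas that we use.

## 2 Preliminaries & Problem Setup

**Basic notation.** There are $A\ge2$ arms, $\Delta_A$ is the simplex, and $e_i$ is its $i$-th vertex. The baseline $x^c\in\Delta_A$ is known, and $\delta=\min_i x^c_i>0$. Hence $2\le A\le1/\delta$. Logarithms are natural unless marked.

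**The protocol.** In round $t$:

1. The learner computes $x_t\in\Delta_A$ from its past actions and the feedback received so far.
2. The adversary picks $\ell_t\in[0,1]^A$ and $d_t\in\mathbb N_0\cup\{\infty\}$ and reveals neither.
3. The learner draws $A_t\sim x_t$. It receives $(t,\ell_{t,A_t})$ at the end of round $t+d_t$.

An *adaptive* adversary may use everything that precedes the draw of $A_t$. An *oblivious* one fixes its choices in advance. For statements in expectation, private randomness of the learner is covered by taking $x_t$ to be the conditional law of $A_t$.

We write $\mathbb E_t$ for expectation given everything before the draw of $A_t$, including $\ell_t$ and $d_t$. Gains are $g_{t,i}=1-\ell_{t,i}$.

**Performance metrics.** Let
$$R_n(x)=\sum_{t\le n}\langle\ell_t,x_t-x\rangle,\qquad R_T^\star=\max_iR_T(e_i),\qquad \mathcal R_T=\max_i\mathbb E R_T(e_i)\le\mathbb ER_T^\star .$$

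**Definition 2.1 (Safety).** A learner is *$\varepsilon$-safe* against a class of adversaries if $\mathbb ER_T(x^c)\le\varepsilon$ for each of them. It is *$(\varepsilon,\beta)$-safe* if $\Pr(\max_{n\le T}R_n(x^c)>\varepsilon)\le\beta$ for each of them.

Both notions use the played distributions, since sampled losses can fluctuate by $\sqrt n$ even when $x_t=x^c$ throughout.

**Delay complexity.** Let $D=\sum_{t\le T}d_t$, $L_t=\log(et/\varepsilon)$ and $L=L_T$. Define
$$\phi(\eta)=\frac L\eta+\sum_{t\le T}\min\{1,\eta d_t\},\qquad \Phi=\inf_{\eta>0}\phi(\eta).$$
The sum in $\phi$ equals $\min_S(|S|+\eta\sum_{t\notin S}d_t)$. Exchanging the two minimizations gives
$$\Phi=\min_{S\subseteq[T]}\Big\{|S|+2\sqrt{L\textstyle\sum_{t\notin S}d_t}\Big\}\le\min\{T,\,2\sqrt{LD}\}.$$
This is the skipping complexity of [17, 20] with $L$ in place of $\log A$. Making one delay infinite raises it by at most one.

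## 3 The Escrow-Prod Algorithm

The algorithm has three components: betting accounts, a payout rule, and a mixture that turns bets into a distribution.

### 3.1 Algorithm Description

> **Algorithm 1: Escrow-Prod**
>
> **Input:** baseline $x^c$, budget $\varepsilon\in(0,1]$, caution level $\kappa\ge1$.
>
> **Schedules:**
> $$f_t=\min\Big\{1,\sqrt{\frac{\kappa L_t}{\delta t}}\Big\},\qquad\gamma_t=\frac{\delta f_t}8,\qquad\bar\eta_t=\frac{\gamma_t}{2\kappa}.$$
>
> **Accounts:** for each arm $i$ and integer $k\ge1$, account $j=(i,k)$ has rate $\eta_j=2^{-k}$, deposit $\varepsilon_j=\varepsilon\eta_j/(4A)$ and balance $F_{1,j}=1$.
>
> **For** $t=1,2,\dots$
>
> 1. *Stake.* Set $v_{t,j}=\eta_jF_{t,j}$ if $1/t\le\eta_j\le\bar\eta_t$, and $v_{t,j}=0$ otherwise.
> 2. *Mix.* Let $H_{t,j}=\max_{s\le t}\sqrt{F_{s,j}}$. Draw $A_t\sim x_t$, where
> $$w_{t,i}=\sum_{j=(i,k)}\frac{\varepsilon_jv_{t,j}}{H_{t,j}},\qquad |w_t|=\sum_iw_{t,i},\qquad x_t=\frac{x^c+w_t}{1+|w_t|}.$$
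> 3. *Settle.* For each $j=(i,k)$ set
> $$F_{t+1,j}=F_{t,j}-v_{t,j}+\sum_{s:\,s+d_s=t}v_{s,j}Y_{s,i},$$
> where
> $$Y_{s,i}=1+\frac12\left(\frac{g_{s,A_s}\mathbf 1\{A_s=i\}+2\gamma_s}{x_{s,i}+\gamma_s}-g_{s,A_s}-f_s\right).$$

The three schedules are non-increasing because $L_t\ge1$, and $\bar\eta_t\le1/32$. At most $A\log_2t$ accounts have been used by round $t$, so each decision and each settlement takes $O(A\log t)$ operations.

**1. Escrow (unknown delays).** Stakes leave the balance at once, and payouts are nonnegative. Balances therefore stay positive under every arrival pattern.

**2. Bonus and fee (bandit feedback).** The bonus $2\gamma_t$ compensates an account for the variance of its estimate, even when its arm is rarely played. The fee $f_t$ pays for the bonuses.

**3. Locking in profit (trajectory safety).** Dividing by $H_{t,j}$ makes an account keep part of its past winnings. This reserve absorbs estimation noise.

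## 4 Main Results and Analysis

### 4.1 Proof Sketch: One Ledger for Both Goals

The mixture makes the learner's advantage over $x^c$ at least twice the accounts' weighted profit, in expectation. The accounts can lose only their deposits, which gives safety.

The advantage is also at most $T$, so balances are polynomially bounded with high probability. If the regret to some arm were large, one of that arm's accounts would grow exponentially. Delay slows this growth only through the fraction of the account's money held in escrow.

### 4.2 Our Algorithmic Guarantee

> **Theorem 4.1 (Safety and additive robustness).** Run Escrow-Prod with $\varepsilon\in(0,1]$ and $\kappa\ge1$. For every adaptive adversary and every $T$:
>
> 1. $\mathbb ER_T(x^c)\le\varepsilon$.
> 2. $\Pr\big(\max_{n\le T}R_n(x^c)>\varepsilon\big)\le3Le^{-\kappa}$.
> 3. For every $u>0$, with probability at least $1-e^{-u}$,
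> $$R_T^\star\le1000\Big(1+\frac uL\Big)\Big(\sqrt{\kappa LT/\delta}+\Phi\Big).$$

Integrating the tail in part 3 gives the following.

**Corollary 4.1.** *Fix any delay sequence.*

- *With $\kappa=1$, Escrow-Prod is $\varepsilon$-safe at every horizon, and $\mathbb ER_T^\star=O(\sqrt{LT/\delta}+\Phi)$.*
- *With $\kappa=\log(3L/\beta)$, it is also $(\varepsilon,\beta)$-safe, and $\mathbb ER_T^\star=O(\sqrt{\kappa LT/\delta}+\Phi)$.*

The first tuning does not use $T$, and the second uses it only through $\log L$. The proofs of parts 1 and 2 never use how arrival times are generated. Safety therefore persists when a delay depends on the arm drawn or on its loss.

**The arm dependence.** For a uniform baseline and $\varepsilon=1$, the regret is $O(\sqrt{(AT+D)\log T})$. This is the unconstrained rate up to a logarithm, whereas [7] gives $\widetilde O(\sqrt{AT}+\sqrt{AD})$.

### 4.3 Key Lemmas

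The payout $Y_{t,i}$ is defined whether or not it is ever delivered. Put
$$r_{t,i}=\langle\ell_t,x_t-e_i\rangle,\qquad\rho_{t,i}=Y_{t,i}-1,\qquad B_t=\sum_j\varepsilon_jH_{t,j},$$
$$N_t=\langle\ell_t,x_t-x^c\rangle+2\sum_iw_{t,i}\rho_{t,i}.$$
The reserve $B_t$ is non-decreasing and is known before the draw of $A_t$. Since $\sum_j\varepsilon_j=\varepsilon/4$ and $F_{t,j}\le H_{t,j}^2$,
$$B_t\ge\varepsilon/4,\qquad|w_t|\le\bar\eta_tB_t.\tag{1}$$

**Lemma 4.1 (Payouts).** *For $0<\eta\le\bar\eta_t$,*
$$0\le\eta Y_{t,i}\le\tfrac12,\qquad\mathbb E_tY_{t,i}\le2,\qquad\mathbb E_t[\rho_{t,i}-2\eta\rho_{t,i}^2]\ge\tfrac12r_{t,i}-f_t.$$

*Remark.* The middle inequality is what keeps $\delta$ out of the delay term.

**Lemma 4.2 (The fee covers bias and noise).** *We have $\mathbb E_tN_t\le0$. If $\lambda\ge0$ and $\lambda|w_t|\le\gamma_t$, then $\mathbb E_te^{\lambda N_t}\le1$.*

**Lemma 4.3 (Ledger).** *On every trajectory and for every $n$,*
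$$R_n(x^c)+2B_n\le\varepsilon+\sum_{t\le n}N_t.$$
*Consequently $\mathbb ER_n(x^c)\le\varepsilon$ and $\mathbb EB_n\le n$.*

**Lemma 4.4 (Growth under delay).** *Let $T\ge A$ and $u>0$. With probability at least $1-e^{-u}$, for all arms $i$ and all powers of two $\eta\in[1/T,\bar\eta_T]$,*
$$R_T(e_i)\le\frac{30L+8u}\eta+8\sum_{t\le T}\min\{1,\eta d_t\}+2\sum_{t\le T}f_t.$$

*Remark.* The algorithm has no skipping rule. A late payout can only increase later balances, so the proof is free to discard it.

### 4.4 Lower Bounds: The Prices of Delay and of Confidence

> **Theorem 4.2.** There are universal constants $c,T_0>0$ such that the following holds for every baseline, every $T\ge T_0$ and every $0<\varepsilon\le T^{1/8}$. Fix a delay sequence, which the learner may know. In each case, some oblivious loss sequence forces the stated regret.
>
> **(a)** If $d_1\ge\dots\ge d_T$ and the learner is $\varepsilon$-safe or $(\varepsilon,\frac1{16})$-safe against oblivious losses, then $\mathcal R_T\ge c\,\Phi$.
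>
> **(b)** If $T\ge\delta^{-2}$ and the learner is $\varepsilon$-safe against adaptive losses, then $\mathcal R_T\ge c\min\{T,\sqrt{LT/\delta}\}$.
>
> **(c)** Let $0<\beta\le L^{-4}$, $K=\log(1/\beta)$ and $T\ge K^2\delta^{-6}$. If the learner is $(\varepsilon,\beta)$-safe against oblivious losses, then $\mathcal R_T\ge c\min\{T,\sqrt{KLT/\delta}\}$.

**Combining the bounds.** The quantity $\Phi$ does not depend on the order of the delays. Fix any multiset of delays and let the adversary order it. By Corollary 4.1 and Theorem 4.2, the minimax safe regret is
$$\Theta\Big(\min\big\{T,\sqrt{KLT/\delta}+\Phi\big\}\Big).$$
This holds with $K=1$ under the hypotheses of (b). It holds with $K=\log(1/\beta)$ under those of (c), for either kind of adversary. For $\varepsilon>1$, run the algorithm with budget $1$, which changes $L$ by a factor of at most $8/7$.

Constant delays $d=\lfloor D/T\rfloor$ have $\Phi=\min\{T,2\sqrt{LTd}\}$, and when $D<T$ the delay term is dominated by the other. This proves Theorem 1.1.

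**What is not settled.** If safety is required only in expectation and only against oblivious losses, part (b) does not apply. In that model, (a) shows that our rate is tight up to constants when $D\ge T/\delta$. For smaller $D$ and a constant budget, the $\Omega(\sqrt{T/\delta})$ bound of [13, Theorem 3.2] leaves a factor of at most $\sqrt L$. We do not claim that $\Phi$ is optimal for every individual ordering of the delays, and we have not optimized constants.

**Takeaway.** The baseline's smallest probability and the confidence level affect only the cost of exploration. The cost of delay depends on neither.

## Appendix A. Related Work

### A.1 Baselines under full information

Constant regret to a fixed distribution goes back to [5]. Our mixture follows the variants of Prod [3] that hold the baseline's weight fixed [5, 16]. Treating the safety budget as a gambler's endowment comes from parameter-free learning [12, 14], and weighting learning rates by their size comes from Squint [10]. Retaining a function of a gambler's running maximum is the device of [4]. Comparator-adaptive bounds under delay are known when full gradients are observed [15].

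### A.2 Baselines under bandit feedback

The closest works are [13], which introduced the full-support assumption, [7], which added delays, and [8], which treats semi-bandits without delay. All three use phases and guarantee safety in expectation. Conservative bandits [19] give high-probability guarantees at all rounds, with a budget that grows linearly in time. Our payout combines the optimistic gain estimate of Exp3.P [1] with implicit exploration [9].

### A.3 Delayed feedback and lower bounds

Without a baseline, additive delay bounds and skipping are developed in [2, 17, 20], and high-probability versions in [6]. Repeating a loss over a block is the classical argument of [18]. The greedy blocks in Appendix C are from [11] and are also used in [7]. Perturbing the baseline's rarest arm follows [13]. A logarithmic price for protecting one comparator is known under full information [5, 12].

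## Appendix B. Deferred Proofs

Over a finite horizon all balances and payouts are bounded, so the expectations below exist. We drop the index $t$ in B.1 and B.2.

### B.1 Proof of Lemma 4.1

*Intuition. The bonus and the variance are both proportional to $1/(x_i+\gamma)$.*

Let $b_i=\gamma/(x_i+\gamma)\in(0,1]$ and $h_i=g_i\mathbf 1\{A_t=i\}/(x_i+\gamma)$. Then
$$2\rho_i=h_i+(2b_i-g_{A_t}-f),$$
and the bracket lies in $[-2,2]$. Hence $0\le Y_i\le2+1/(2\gamma)$. As $\eta\le\gamma/2\le1/32$, we get $\eta Y_i\le1/2$.

Since $\mathbb E_th_i=g_i(1-b_i)$ and $r_i=g_i-\langle g,x\rangle$,
$$2\mathbb E_t\rho_i=g_i(1-b_i)+2b_i-\langle g,x\rangle-f=r_i+(2-g_i)b_i-f.\tag{2}$$
The middle expression is at most $2$, so $\mathbb E_tY_i\le2$.

Finally, $4\rho_i^2\le2h_i^2+8$ and $\mathbb E_th_i^2\le b_i/\gamma$. Therefore $2\eta\,\mathbb E_t\rho_i^2\le b_i/2+2\gamma$, and (2) gives
$$\mathbb E_t[\rho_i-2\eta\rho_i^2]\ge\tfrac12(r_i-f)-2\gamma\ge\tfrac12r_i-f.\qquad\square$$

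### B.2 Proof of Lemma 4.2

*Intuition. An arm with a large stake is played often, so the stake-weighted bonus is small.*

The definition of $x$ gives $x-x^c=\sum_iw_i(e_i-x)$. Hence $N=\sum_iw_i(2\rho_i-r_i)$. Moreover,
$$\sum_i\frac{w_i}{x_i}=\sum_i\frac{w_i(1+|w|)}{x_i^c+w_i}\le\frac{|w|}\delta+A|w|\le\frac{2|w|}\delta.\tag{3}$$
By (2), (3) and $b_i\le\gamma/x_i$,
$$\mathbb E_tN\le(4\gamma/\delta-f)|w|=-f|w|/2.$$

Next, $N-\mathbb E_tN=U-\mathbb E_tU$, where
$$U=g_{A_t}\frac{w_{A_t}}{x_{A_t}+\gamma}+(1-g_{A_t})|w|.$$
By (3), $0\le U\le2|w|/\delta$. Also $\mathbb E_tU\le2|w|$, so $\mathbb E_tU^2\le4|w|^2/\delta$.

If $\lambda|w|\le\gamma=\delta f/8$, then $\lambda U\le1$. Using $e^y\le1+y+y^2$ for $y\le1$,
$$\log\mathbb E_te^{\lambda N}\le\lambda\mathbb E_tN+\lambda^2\mathbb E_tU^2\le\lambda|w|\Big(-\frac f2+\frac{4\gamma}\delta\Big)=0.\qquad\square$$

### B.3 Proof of Lemma 4.3

*Intuition. Each new record of the balance locks in some profit.*

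Fix an account and drop its indices. Its wealth, including pending payouts, is
$$W_t=F_t+\sum_{s<t\le s+d_s}v_sY_s\ge F_t>0.$$
We have $W_1=H_1=1$ and $W_{t+1}-W_t=v_t\rho_t$. Summation by parts gives
$$\sum_{t\le n}\frac{v_t\rho_t}{H_t}=\frac{W_{n+1}}{H_n}-1+\sum_{t=2}^n\Big(\frac1{H_{t-1}}-\frac1{H_t}\Big)W_t.$$
If $H_t>H_{t-1}$, then $W_t\ge F_t=H_t^2\ge H_tH_{t-1}$. So each term of the last sum is at least $H_t-H_{t-1}$, and the right side is at least $H_n-2$.

Multiply by $2\varepsilon_j$ and sum over accounts:
$$2\sum_{t\le n}\sum_iw_{t,i}\rho_{t,i}\ge2B_n-\varepsilon.$$
Adding $R_n(x^c)$ to both sides proves the inequality. The two consequences follow from $\mathbb EN_t\le0$, $B_n\ge0$, $R_n(x^c)\ge-n$ and $\varepsilon\le1$. $\square$

### B.4 Proof of Lemma 4.4

*Intuition. A bet holds roughly an $\eta$ fraction of the wealth for $d_t$ rounds. This costs about $\eta^2d_t$ in log-wealth.*

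Fix $i$ and $\eta=2^{-k}\in[1/T,\bar\eta_T]$, and drop the indices of account $j=(i,k)$. It stakes $\eta F_t$ in every round from $t_0=1/\eta$ to $T$, and $F_{t_0}=1$. In Steps 1–4, summation indices lie in $\{t_0,\dots,T-1\}$.

**Step 1: Discarding late payouts.** Let $J_t=\mathbf 1\{\eta d_t\le1/2\}$, with $J_td_t=0$ when $J_t=0$. Define $F'_{t_0}=1$ and
$$F'_{t+1}=(1-\eta)F'_t+\eta\sum_{s+d_s=t}J_sF'_sY_s,\qquad W'_t=F'_t+\eta\sum_{s<t\le s+d_s}J_sF'_sY_s.$$
These use the payouts of the actual run. They are nonnegative, so $0<F'_t\le F_t$ by induction.

If $J_s=1$ and $s<t\le s+d_s$, then $F'_t\ge(1-\eta)^{d_s}F'_s\ge F'_s/2$. Hence
$$W'_t\le(1+Z_t)F'_t,\qquad Z_t:=2\eta\sum_{s<t\le s+d_s}J_sY_s.\tag{4}$$
The ratio $\pi_t=F'_t/W'_t\in(0,1]$ therefore satisfies $1-\pi_t\le Z_t$, and
$$W'_{t+1}/W'_t=1+\eta\pi_t(J_tY_t-1).$$

**Step 2: Growth.** Let $\xi_t=r_t/2-f_t-Z_t/2-2(1-J_t)$. It is determined before the draw of $A_t$.

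If $J_t=1$, use $(1+y)^{-1}\le1-y+2y^2$ for $y\ge-1/2$, then $\pi_t^2\le\pi_t$ and Lemma 4.1:
$$\mathbb E_t[W'_t/W'_{t+1}]\le1-\eta\pi_t(r_t/2-f_t)\le1-\eta\xi_t\le e^{-\eta\xi_t}.$$
If $J_t=0$, then $W'_t/W'_{t+1}\le(1-\eta)^{-1}\le e^{3\eta/2}\le e^{-\eta\xi_t}$. Iterating,
$$X_1:=\eta\sum_t\xi_t-\log W'_T\quad\text{satisfies}\quad\mathbb Ee^{X_1}\le1.$$

**Step 3: Money in escrow.** Round $s$ is pending for at most $d_s$ rounds, so $\sum_tZ_t\le2\eta\sum_tJ_td_tY_t$.

By Lemma 4.1, $y=\eta^2J_td_tY_t$ lies in $[0,1/4]$, and $\mathbb E_te^y\le1+2\mathbb E_ty\le e^{4\eta^2J_td_t}$. Thus
$$X_2:=\eta^2\sum_tJ_td_t(Y_t-4)\quad\text{satisfies}\quad\mathbb Ee^{X_2}\le1.$$
Since $4\eta J_td_t+2(1-J_t)\le4\min\{1,\eta d_t\}$, we obtain
$$\frac\eta2\sum_tr_t\le X_1+X_2+\log W'_T+\eta\sum_tf_t+4\eta\sum_t\min\{1,\eta d_t\}.\tag{5}$$

**Step 4: Final wealth.** Let $X_3=\log(B_T/T)$. Lemma 4.3 gives $\mathbb Ee^{X_3}\le1$. By (4) and $2\eta Y_s\le1$, we have $W'_T\le TF_T$. Also $F_T\le(B_T/\varepsilon_j)^2$ and $1/\varepsilon_j\le4T^2/\varepsilon$. Hence
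$$\log W'_T\le2X_3+\log(16T^7/\varepsilon^2).$$

**Step 5: Conclusion.** There are at most $T^2$ pairs $(i,\eta)$. By Markov's inequality and a union bound, with probability at least $1-e^{-u}$ all of their variables $X_1,X_2,X_3$ are at most $u+\log(3T^2)$. On this event,
$$X_1+X_2+\log W'_T\le4u+\log(1296\,T^{15}/\varepsilon^2)\le4u+15L-1.$$
Insert this in (5) and multiply by $2/\eta$. The $1/\eta$ rounds omitted from the sums each add at most $1$ to the regret. This gives the stated bound. $\square$

### B.5 Proof of Theorem 4.1

*Intuition. A safety violation requires noise larger than the reserve, while each stake is a small fraction of that reserve.*

**Part 1** is contained in Lemma 4.3.

**Part 2.** Let $G_m=2^m\varepsilon/4$ and $\lambda_m=2\kappa/G_m$. If $B_t\le G_m$, then (1) gives $\lambda_m|w_t|\le\gamma_t$. By Lemma 4.2,
$$S_n^{(m)}=\exp\Big(\lambda_m\sum_{t\le n}N_t\mathbf 1\{B_t\le G_m\}\Big)$$
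is a nonnegative supermartingale starting at $1$. By Ville's maximal inequality, it ever reaches $e^{2\kappa}$ with probability at most $e^{-2\kappa}$.

Let $M=\lceil\log_2(4Te^{2\kappa}/\varepsilon)\rceil$. Since $\mathbb EB_T\le T$, we have $\Pr(B_T>G_M)\le e^{-2\kappa}$.

Suppose $B_T\le G_M$ and $R_n(x^c)>\varepsilon$ for some $n\le T$. Choose $m\in[M]$ with $G_{m-1}\le B_n\le G_m$. Lemma 4.3 gives $\sum_{t\le n}N_t>2B_n\ge G_m$. As $B_t$ is non-decreasing, $S_n^{(m)}>e^{2\kappa}$.

The violation probability is therefore at most
$$(M+1)e^{-2\kappa}\le7\kappa Le^{-2\kappa}\le3Le^{-\kappa}.$$

**Part 3.** Let $\Sigma=\sqrt{\kappa LT/\delta}$. The claim is trivial if $\Sigma\ge T$. Otherwise $A\le1/\delta\le T$, $L/\bar\eta_T=16\Sigma$ and $\sum_{t\le T}f_t\le2\Sigma$.

Work on the event of Lemma 4.4. Given $\eta_0>0$, let $\eta$ be the largest power of two not exceeding $\min\{\eta_0,\bar\eta_T\}$. Then $\phi(\eta)\le2\phi(\eta_0)+32\Sigma$. Moreover,
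$$R_T^\star\le4\Sigma+(30+8u/L)\,\phi(\eta).$$
For $\eta\ge1/T$ this follows from the lemma. For $\eta<1/T$ it holds because $\phi(\eta)>T$. Taking the infimum over $\eta_0$ completes the proof. $\square$

## Appendix C. Lower Bounds

### C.1 The instances and two tools

Since $\varepsilon\le T^{1/8}$, we have $L\ge\frac78\log T$. By choosing $T_0$, we may assume that $L$ and $T$ exceed any universal constant. The same hypothesis gives
$$\varepsilon T^{-1/4}\le e^{-(L-1)/7}\le e^{-L/8}.\tag{6}$$

Fix an arm $i^\star$ with $x^c_{i^\star}=\delta\le1/2$. Give it loss $(1-z_t)/2$ with $z_t\in\{-1,1\}$, and give all other arms loss $1/2$. Put $p_t=x_{t,i^\star}$ and $a_t=p_t-\delta$. Then
$$V_n:=2\varepsilon+\sum_{t\le n}a_tz_t=2\big(\varepsilon-R_n(x^c)\big),\qquad R_T(e_{i^\star})=\frac12\sum_{t\le T}(1-p_t)z_t.$$
We use random signs. Safety passes to random adversaries by averaging. Likewise, a bound on expected regret under signs drawn in advance holds for some fixed sequence.

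Call a step $t$ with $|a_t|>V_{t-1}$ an *overdraft*.

**Lemma C.1 (Overdrafts).** *Let $V_n=2\varepsilon+\sum_{t\le n}a_tz_t$, where $a_t$ is predictable and the signs have conditional means in $[-\frac12,\frac12]$. Then $V$ is nonnegative before the first overdraft, and*
$$\Pr(\text{some overdraft})\le4\Pr(\min\nolimits_nV_n<0).$$

*Proof.* A step that is not an overdraft leaves $V_t\ge0$. At the first overdraft, $z_t$ opposes $a_t$ with conditional probability at least $1/4$, and then $V_t<0$. $\square$

**Lemma C.2 (Change of measure).** *Let $P,Q$ be laws of a finite sequence. Let $\chi_t$ be the $\chi^2$-divergence of the conditional law of step $t$ under $P$ from that under $Q$. If $\sum_t\chi_t\le\Lambda$ on every path, then every event $E$ satisfies*
$$P(E)^2\le e^\Lambda Q(E),\qquad|P(E)-Q(E)|\le\tfrac12\sqrt{e^\Lambda-1}.$$

*Proof.* The squared likelihood ratio divided by $\prod_{s\le t}(1+\chi_s)$ is a $Q$-martingale. Hence $\mathbb E_Q(dP/dQ)^2\le e^\Lambda$, and both claims follow from Cauchy–Schwarz. $\square$

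For a sign with mean $\mu$ under $P$ and $\nu$ under $Q$, the divergence is $(\mu-\nu)^2/(1-\nu^2)$.

### C.2 Proof of Theorem 4.2(a)

*Intuition. A block that hides its own feedback is a single bet. A safe learner rarely makes large bets on fair coins, so it rarely makes them on slightly biased coins.*

**Step 1: Blocks.** Split $[T]$ from left to right into maximal intervals $[b,e]$ such that $s+d_s\ge e$ for every $s\in[b,e]$. No feedback from a block can be used inside that block. Let the lengths be $c_1,\dots,c_M$.

For $m<M$, maximality gives a round $s$ in block $m$ with $d_s\le c_m-1$. All later delays are then at most $c_m-1$, which forces $c_{m+1}\le c_m$. Thus, for every $\eta>0$,
$$\sum_t\min\{1,\eta d_t\}\le c_1+\sum_mc_m\min\{1,\eta c_m\}.\tag{7}$$

**Step 2: Biases.** We choose $\theta_m\in[0,\frac12]$ such that
$$\sum_m\theta_m^2\le L/16,\qquad G:=\sum_m\theta_mc_m\ge\max\{\Phi/13,\sqrt T\}.\tag{8}$$
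If $M\le L/4$, take every $\theta_m=1/2$, so that $G=T/2$.

Otherwise take $\theta_m=\frac12\min\{1,\eta c_m\}$, with $\eta\in(0,1)$ chosen by continuity so that $\sum_m\theta_m^2=L/16$. Since $c_m\ge2\theta_m/\eta$ and $\theta_m\ge\eta/2$, we have $G\ge L/(8\eta)$ and $G\ge\eta T/2$. Hence $G\ge\sqrt{LT}/4\ge\sqrt T$. Also $c_1\le1/\eta+2G$, so (7) gives $\Phi\le(L+1)/\eta+4G\le13G$.

Use a single sign $z_m$ throughout block $m$. Under $P$ the signs are independent with means $\theta_m$. Under $Q$ they are independent and fair.

**Step 3: Overdrafts are unlikely.** Generate the learner's draws from a seed $\omega$ independent of the signs. In this proof, let $a_m$ be the sum of $p_t-\delta$ over block $m$, and index $V$ by blocks. Then $a_m$ is a function of $(\omega,z_1,\dots,z_{m-1})$, and
$$\mathbb E_PR_T(e_{i^\star})=\frac12\,\mathbb E_P\sum_m\theta_m\big((1-\delta)c_m-a_m\big).\tag{9}$$
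Every summand is nonnegative.

For an $(\varepsilon,\frac1{16})$-safe learner, Lemma C.1 bounds the $P$-probability of an overdraft by $1/4$.

For an $\varepsilon$-safe learner, replace each $a_m$ by its average over $\omega$. This preserves (9), and safety now says that $V_M\ge0$ for every sign sequence. Then $V_m=\mathbb E_Q[V_M\mid z_1,\dots,z_m]\ge0$ for all $m$, so no overdraft occurs.

**Step 4: The bets are small.** Let $\tilde a_m=a_m$ before the first overdraft, and $\tilde a_m=0$ from then on. Under $Q$, the corresponding process $\tilde V$ is a nonnegative martingale that starts at $2\varepsilon$ and at most doubles in one step.

For $y>2\varepsilon$, stop it when it reaches $y$, which has probability at most $2\varepsilon/y$. The stopped process is at most $2y$, so its expected quadratic variation is at most $4\varepsilon y$. Markov's inequality gives
$$Q\Big(\sum_m\tilde a_m^2\ge y^2\Big)\le6\varepsilon/y,$$
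and this is trivial for $y\le2\varepsilon$.

Take $y=G/\sqrt L$. By (6), (8) and Lemma C.2, the same event has $P$-probability at most $(6\sqrt Le^{-L/16})^{1/2}\le1/4$.

So with $P$-probability at least $1/2$ we have $\sum_ma_m^2\le G^2/L$. On that event, Cauchy–Schwarz gives $\sum_m\theta_ma_m\le G/4$, and the sum in (9) is at least $G/4$. The expected regret is at least $G/16\ge\Phi/208$. $\square$

### C.3 Proof of Theorem 4.2(b) and (c)

*Intuition. To profit from a good arm, the learner must often play it well above its baseline probability. Under trajectory safety, its expected profit can at most double during a window too short to rule out a reversed bias at confidence $1-\beta$.*

The delays are fixed, so $x_t$ is a function of the transcript $(A_s,\ell_{s,A_s})_{s<t}$. We use nothing else about them.

Put $K=1$ in (b), and define
$$\theta=\frac1{100}\min\Big\{1,\sqrt{\frac{KL}{\delta T}}\Big\},\qquad n_0=\begin{cases}T/2&\text{in (b)},\\1/(200\theta^2)&\text{in (c)}.\end{cases}$$
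In both cases $n_0\le T/2$, because $L$ and $T$ are large.

Call round $t$ *bold* if $p_t>3\delta/2$, and *timid* otherwise. Bold rounds have $a_t\ge p_t/3$, and timid rounds have $p_t\le3/4$. Let $\sigma$ be the first round at which the sum of $p_t$ over bold rounds reaches $\delta n_0$, with $\sigma=\infty$ if there is none. Up to round $\sigma\wedge T$ there are at most $n_0+1$ bold rounds, and the sum of all $p_t$ is at most $3\delta T$. Whenever we apply Lemma C.2, we cut the sequences after round $\sigma\wedge T$.

Under $Q$, let the signs be independent with mean $\theta$. If $\sigma>T$, at least $T/2$ rounds are timid. Hence
$$\mathbb E_QR_T(e_{i^\star})=\frac\theta2\,\mathbb E_Q\sum_t(1-p_t)\ge\frac{\theta T}{16}\,Q(\sigma>T).$$
It remains to prove $Q(\sigma\le T)\le1/2$ in each case.

**Proof of (b).** Let $P$ be the adaptive adversary whose sign has mean $0$ in timid rounds and $-\theta$ in bold rounds. Safety gives
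$$\varepsilon\ge\frac\theta2\,\mathbb E_P\sum_{t\text{ bold}}a_t\ge\frac{\theta\delta T}{12}P(\sigma\le T).$$
Since $T\ge\delta^{-2}$, we have $\theta\delta T\ge T^{1/4}/100$. By (6), $P(\sigma\le T)\le1200e^{-L/8}$.

A sign appears in the transcript only when $A_t=i^\star$. The one-step divergence of the transcript under $Q$ from that under $P$ is therefore at most $5\theta^2p_t$. These sum to at most $15\theta^2\delta T\le L/16$. Lemma C.2, with the two laws exchanged, gives
$$Q(\sigma\le T)^2\le1200e^{-L/16}\le1/4.\qquad\square$$

**Proof of (c).** Let $P$ now use mean $\theta$ in timid rounds and $-\theta$ in bold rounds. This law is only a tool of the analysis. Safety will be invoked under oblivious laws alone.

**Step 1: Resampling unobserved signs.** Split $[T]$ into $M=\lceil L/16\rceil$ consecutive, possibly empty, windows $I_1,\dots,I_M$ of length at most $16T/L+1$. Put $I_0=\emptyset$.

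Under $P$, set $\tilde z_t=z_t$ if $t$ is bold or $A_t=i^\star$. Otherwise let $\tilde z_t$ be a fresh sign with mean
$$\mu_t=-\theta\,\frac{1+p_t}{1-p_t}\in[-7\theta,0].$$
Given the earlier rounds, $\tilde z_t$ has mean $-\theta$ in every round.

For $0\le m\le M$, let $z^{(m)}$ equal $\tilde z$ on $I_m$ and $z$ elsewhere. Let $V^{(m)}_n=2\varepsilon+\sum_{t\le n}a_tz_t^{(m)}$. All these sign sequences produce the same transcript.

**Step 2: Comparison with oblivious laws.** Under $Q_m$, let the signs be independent, with mean $-\theta$ on $I_m$ and $\theta$ elsewhere. Thus $Q_0=Q$.

Compare the law of $(A_t,z_t^{(m)})_t$ under $P$ with the law of $(A_t,z_t)_t$ under $Q_m$. A bold round contributes divergence at most $5\theta^2$. A timid round outside $I_m$ contributes zero. A timid round in $I_m$ contributes
$$\frac{4\theta^2p_t+(1-p_t)(\mu_t+\theta)^2}{1-\theta^2}=\frac{4\theta^2p_t}{(1-p_t)(1-\theta^2)}\le30\delta\theta^2.$$
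For $m=0$ the total is at most $5\theta^2(n_0+1)\le1/20$. For every $m$ it is at most
$$1/20+30\delta\theta^2(16T/L+1)\le K/2.$$

By safety and Lemma C.1, an overdraft has $Q_m$-probability at most $4\beta$. Let $\tau$ be the first overdraft of any of $V^{(0)},\dots,V^{(M)}$. Lemma C.2 and $\beta\le L^{-4}$ give
$$P(\tau\le\sigma\wedge T)\le(M+1)\sqrt{4\beta e^{K/2}}=2(M+1)\beta^{1/4}\le1/6.\tag{10}$$

**Step 3: At most one doubling per window.** Call round $t$ *counted* if $t<\tau$ and $t\le\sigma$. This is determined by the earlier rounds. Let $u_m$ be $\theta$ times the $P$-expected sum of $a_t$ over counted timid rounds in $I_1\cup\dots\cup I_m$, with $u_0=0$.

Stop $V^{(m)}$ at the last counted round or at the end of $I_m$, whichever comes first. The stopped value is nonnegative. Its conditional drift is $\theta a_t$ in timid rounds before $I_m$, is $-\theta a_t$ in timid rounds of $I_m$, and is negative in bold rounds. Therefore
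$$0\le2\varepsilon+u_{m-1}-(u_m-u_{m-1}).$$
This says $u_m+2\varepsilon\le2(u_{m-1}+2\varepsilon)$, so $u_M+2\varepsilon\le2^{M+1}\varepsilon$.

Stopping $V^{(0)}$ at the last counted round likewise gives
$$\frac\theta3\,\mathbb E_P\sum_{t\text{ counted, bold}}p_t\le2\varepsilon+u_M\le2^{M+1}\varepsilon.$$

**Step 4: Conclusion.** On the event $\{\sigma\le T,\ \sigma<\tau\}$, the last sum is at least $\delta n_0$. The hypothesis $T\ge K^2\delta^{-6}$ gives $\theta/\delta\le\sqrt L\,T^{-1/4}/100$. Using (6) and $2^M\le2e^{L/16}$,
$$P(\sigma\le T,\ \sigma<\tau)\le1200\cdot2^M\,\frac{\varepsilon\theta}\delta\le24\sqrt Le^{-L/16}\le\frac1{12}.$$
With (10), this yields $P(\sigma\le T)\le1/4$. Finally, Step 2 with $m=0$ and Lemma C.2 give
$$Q(\sigma\le T)\le\tfrac14+\tfrac12\sqrt{e^{1/20}-1}\le\tfrac12.\qquad\square$$
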